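\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Pb{\mathbb P}
\def\E{\mathbb E}
\def\FF{{\mathcal F}}
\def\LL{{\mathscr L}}

\begin{document}
\title{A Short Proof of Hierarchical Cucker-Smale Flocking for Random
Interactions with Decay Exponent at Most One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider finitely many birds ordered in a hierarchy. At each time step every
bird replaces its velocity by a convex combination, with random weights, of its
own velocity and those of its leaders. Suppose that the conditional mean of each
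leader's weight is at least a positive constant times
$(1+\text{distance})^{-\alpha}$. A theorem of Dalmao and Mordecki states that
the birds flock almost surely if $\alpha<1$, and also if $\alpha=1$ and the
initial velocities satisfy certain inequalities. We give a short elementary
proof that treats all $\alpha\le1$ at once and needs no condition on the initial
state. It rests on a telescoping sum, one expectation, and the inequality
$1+y\le e^y$.
\end{abstract}

\section{Introduction}

Consider $k\ge2$ birds, and let $X_i[t],V_i[t]\in\R^3$ be the position and the
velocity of bird $i$ after $t$ time steps of length $h$. In the model of Cucker
and Smale \cite{CS} they evolve by
\begin{equation}\label{eq:model}
\begin{cases}
X_i[t+1]=X_i[t]+hV_i[t],\\
V_i[t+1]=V_i[t]+h\sum_{j}a_{ij}[t+1]\,\big(V_j[t]-V_i[t]\big),
\end{cases}
\end{equation}
where $a_{ij}$ decays like the power $-\alpha$ of the distance between the two
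birds. The question is whether the birds flock, that is, whether their
velocities become equal and their relative positions settle down in the long
run.

Shen \cite{Shen} introduced the hierarchical version of the model, in which a
bird reacts only to birds of higher rank. For this version in discrete time,
Cucker and Dong \cite{CD} obtained flocking from every initial state when
$\alpha<1$. Dalmao and Mordecki \cite{DM} let the coefficients be random,
requiring a lower bound only on their conditional means. Their main theorem
gives almost sure flocking for $\alpha<1$, and for $\alpha=1$ under
restrictions on the initial velocities. Their proof bounds the distances by a
linear function of time, estimates expectations of products of contraction
factors, and carries explicit decay rates down the hierarchy, with a separate
induction for each case.

Our proposal is to carry no rate at all. We show that if the speeds of the
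superiors of a bird, relative to the head of the flock, are summable in time,
then so is its own. Indeed, the superiors can supply the bird with only a finite
amount of speed, so it can lose only a finite amount by braking. For $\alpha=1$,
moving out to distance $r$ costs, in conditional mean, an amount at least of
order $\log r$. The bird therefore stays at a bounded distance. There each unit
of length has a cost bounded below, so its path has finite length. This proves
the theorem of \cite{DM} and removes the restrictions at $\alpha=1$.

The ingredients have known sources. Induction along the hierarchy comes from
\cite{Shen,CD,DM}. Comparing the speed lost with the distance gained is the idea
behind the Lyapunov functional of Ha and Liu \cite{HL}. The closest argument we
know is that of Pignotti and Reche Vallejo \cite[Theorem 3.1]{PR}, who combine
these two ideas for a deterministic hierarchy in continuous time, with delay and
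a non-integrable kernel. They compare each bird with the average of its leaders
and propagate exponential rates; neither step is needed here. Our probabilistic
step is an elementary case of the theorem of Robbins and Siegmund \cite{RS}, and
our last step is a discrete Gronwall argument, as in the Abel-Dini theorem on
series. Both are proved in full, and the proof relies on no cited result.

The model is set up in Section 2 and the result is stated in Section 3.
Examples follow in Section 4, proofs in Section 5, and conclusions in Section 6.

\section{Preliminaries}

We recall the setting of \cite{DM}.

\subsection{Flocks under Hierarchical Leadership}

\begin{definition}[HL-flock, \cite{Shen,DM}]
The system \eqref{eq:model} is an \emph{HL-flock} if the sum for bird $i$ runs
over a fixed set of leaders $\LL(i)\subset\{1,\dots,i-1\}$, which is non-empty
for every $i\ge2$.
\end{definition}

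The initial state is given, and the coefficients $a_{ij}[t]$, $j\in\LL(i)$, are
random variables, not necessarily independent. As in \cite{DM}, they and the
time step satisfy
\begin{equation}\label{eq:conditions}
0<h\le\frac1{k-1},\qquad 0\le a_{ij}[t]\le1,
\end{equation}
so each new velocity is a convex combination of old ones.

\subsection{Change of coordinates}

Bird $1$ has no leaders, so $V_1$ is constant. Put $x_i[t]=X_i[t]-X_1[t]$ and
$v_i[t]=V_i[t]-V_1[0]$. Then $v_1[t]=0$ for all $t$, and
\begin{equation}\label{eq:rel}
\begin{cases}
x_i[t+1]=x_i[t]+hv_i[t],\\
v_i[t+1]=v_i[t]+h\sum_{j\in\LL(i)}a_{ij}[t+1]\,\big(v_j[t]-v_i[t]\big).
\end{cases}
\end{equation}
We write $x=(x_1,\dots,x_k)$, $v=(v_1,\dots,v_k)$ and
$\|v\|_\infty=\max_i\|v_i\|$, where $\|\cdot\|$ is the Euclidean norm.

\subsection{Basic results}

\begin{definition}
There is \emph{flocking} if, as $t\to\infty$, $\|v[t]\|_\infty\to0$ and $x[t]$
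has a limit in $\R^{3k}$.
\end{definition}

\begin{remark}\label{rem:sum}
Since $x[t]=x[0]+h\sum_{s<t}v[s]$, there is flocking whenever
\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty\|v_\ell[t]\|<\infty\qquad\text{for }\ell=1,\dots,k.
\end{equation}
\end{remark}

\section{Main Result}

Let $\FF_t$ be the $\sigma$-algebra generated by $x[0],v[0],\dots,x[t],v[t]$.

\begin{theorem}\label{thm}
Let an HL-flock satisfy \eqref{eq:conditions}. Suppose that, for some
$p\in(0,1]$ and some $\alpha\le1$,
\begin{equation}\label{eq:key}
\E\big(a_{ij}[t+1]\mid\FF_t\big)\ge\frac{p}{(1+\|x_i[t]-x_j[t]\|)^\alpha}
\end{equation}
for all $t\ge0$, all $i$ and all $j\in\LL(i)$. Then, for every initial state,
\eqref{eq:sum} holds almost surely. In particular, there is flocking almost
surely.
\end{theorem}

This contains both cases of \cite[Theorem 1]{DM}. For $\alpha=1$ that theorem
assumes in addition that the numbers
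$\gamma_\ell=\sum_{j\in\LL(\ell)}p/\|v_\ell[0]-v_j[0]\|$ satisfy $\gamma_2>k-1$
and $\gamma_\ell>k-\ell+2$ for $\ell\ge3$. It also contains
\cite[Corollary 2]{DM}, which assumes $\|v[0]\|_\infty<p/(2(k-1))$ instead.

No rate of convergence enters the proof, but one can be deduced afterwards.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem \ref{thm}, with $0\le\alpha\le1$. Let $R$ be
the least integer such that $1+\|x_i[t]-x_j[t]\|\le R$ for all $i,j,t$. Almost
surely, the random variable $R$ is finite and
\[
\|v[t]\|_\infty=o\big(e^{-hpt/R^\alpha}\big)\qquad\text{as }t\to\infty.
\]
\end{corollary}

For $0\le\alpha<1$ this implies the eventual bound $\|v[t]\|_\infty\le\delta_t$
of \cite[Corollary 1]{DM}. Indeed, the positive sequences allowed there satisfy
$\delta_t\ge\exp(-Ct^{1-\alpha})$ for large $t$, with a constant $C$ that equals
$hp$ when $\alpha=0$.

\section{Examples}

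In this section $w$ is a unit vector of $\R^3$.

\begin{example}[Random failures and random strengths]\label{ex:fail}
Let $0\le\alpha\le1$ and
\[
a_{ij}[t+1]=\frac{\xi_{t,ij}}{(1+\|x_i[t]-x_j[t]\|)^\alpha},
\]
where the $\xi_{t,ij}$ are independent, take values in $[0,1]$ and have mean at
least $p$; see \cite[Examples 4.1 and 4.2]{DM}. Then \eqref{eq:key} holds, so
for $h\le1/(k-1)$ there is almost sure flocking from every initial state. The
choice $\xi_{t,ij}=p$ gives a deterministic model.
\end{example}

\begin{example}[Mean speeds need not be summable]\label{ex:mean}
Take $k=2$, $h=1$, $\alpha=1$ and $x_2[0]=v_2[0]=w$. As in
\cite[Example 4.3]{DM}, let $a_{21}[t+1]$ equal $p$ with conditional probability
$1/(1+\|x_2[t]\|)$ given $\FF_t$, and $0$ otherwise. Theorem \ref{thm} applies.
On the event $N_t=\{v_2[0]=\dots=v_2[t]=w\}$ we have $\|x_2[t]\|=t+1$, so
$\Pb(N_{t+1})=\frac{t+1}{t+2}\,\Pb(N_t)$. Hence
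\[
\E\|v_2[t]\|\ge\Pb(N_t)=\frac1{t+1}.
\]
Thus the criterion $\sum_t\E\|v[t]\|_\infty<\infty$, used in \cite{DM}, can fail
under the hypotheses of Theorem \ref{thm}.
\end{example}

\begin{example}[The exponent cannot be increased]\label{ex:sharp}
Take $k=2$, $h=1$, $\alpha>1$ and $a_{21}[t+1]=p(1+\|x_2[t]\|)^{-\alpha}$.
Choose $D>0$ with $\sum_{s\ge0}(1+D+s/2)^{-\alpha}\le1/2$, and start from
$x_2[0]=Dw$, $v_2[0]=w$. Then $v_2[t]=\lambda_tw$ with
$\lambda_t=\prod_{s<t}(1-a_{21}[s+1])$. If $\lambda_s\ge1/2$ for all $s\le t$,
then $\|x_2[s]\|\ge D+s/2$ for these $s$, and so
\[
\lambda_{t+1}\ge1-\sum_{s\le t}a_{21}[s+1]\ge\frac12.
\]
By induction $\|v_2[t]\|\ge1/2$ for all $t$, and there is no flocking.
\end{example}

\section{Proofs}

Given a bird $\ell\ge2$, choose any one leader $j\in\LL(\ell)$ and denote
\[
u_t=\|v_\ell[t]\|,\qquad
b_t=\sum_{i<\ell}\|v_i[t]\|,\qquad
r_t=1+\|x_\ell[t]-x_j[t]\|.
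\]
All three are $\FF_t$-measurable. The velocity equation is used only through the
following inequality.

\begin{lemma}\label{lem}
Under \eqref{eq:conditions}, for every $t\ge0$,
\begin{equation}\label{eq:step}
h\,a_{\ell j}[t+1]\,u_t\le u_t-u_{t+1}+hb_t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rel},
\[
v_\ell[t+1]=\Big(1-h\sum_{i\in\LL(\ell)}a_{\ell i}[t+1]\Big)v_\ell[t]
+h\sum_{i\in\LL(\ell)}a_{\ell i}[t+1]\,v_i[t].
\]
By \eqref{eq:conditions}, the coefficient of $v_\ell[t]$ lies between $0$ and
$1-ha_{\ell j}[t+1]$, and the last term has norm at most $hb_t$. Take norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We prove \eqref{eq:sum} by induction on $\ell$, starting from $v_1=0$. So let
$\ell\ge2$ and assume that $\sum_tb_t<\infty$ almost surely.

\emph{Step 1: $\sum_tu_t/r_t<\infty$ almost surely.} For an integer $n\ge1$, let
$I^n_t$ be the indicator of the event $\{u_0+h(b_0+\dots+b_t)\le n\}$. It is
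$\FF_t$-measurable and non-increasing in $t$. If $I^n_T=1$, summing
\eqref{eq:step} over $t\le T$ gives $h\sum_{t\le T}a_{\ell j}[t+1]\,u_t\le n$.
Hence
\[
h\sum_{t=0}^\infty I^n_t\,u_t\,a_{\ell j}[t+1]\le n.
\]
Take expectations, conditioning the $t$-th term on $\FF_t$. Since $r_t\ge1$ and
$\alpha\le1$, \eqref{eq:key} gives $\E(a_{\ell j}[t+1]\mid\FF_t)\ge p/r_t$, so
\[
hp\;\E\sum_{t=0}^\infty I^n_t\,\frac{u_t}{r_t}\le n.
\]
Thus, almost surely, $\sum_tI^n_tu_t/r_t$ is finite for every $n$. By the
induction hypothesis there is, almost surely, an $n$ with $I^n_t=1$ for all $t$.
This proves Step 1.

\emph{Step 2: $\sum_tu_t<\infty$ almost surely.} The position equation, together
with $\|v_j[t]\|\le b_t$, $r_t\ge1$ and $1+y\le e^y$, gives
\[
r_{t+1}\le r_t+hu_t+hb_t\le r_t\exp\Big(h\frac{u_t}{r_t}+hb_t\Big).
\]
The exponents are almost surely summable, by Step 1 and the induction
hypothesis. Therefore, almost surely, $\sup_tr_t<\infty$ and
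\[
\sum_{t=0}^\infty u_t\le\Big(\sup_tr_t\Big)\sum_{t=0}^\infty\frac{u_t}{r_t}<\infty.
\]
This completes the induction, and Remark \ref{rem:sum} gives flocking.
\end{proof}

\begin{remark}
The proof needs no a priori bound on the distances. For $\alpha=1$, inequality
(5.3) in the arXiv version of \cite{DM} relies on the bound
\[
\|x_\ell[t]-x_j[t]\|\le2\|x[0]\|_\infty+ht\,\|v_\ell[0]-v_j[0]\|,
\]
which can fail for $\ell\ge3$. Take the deterministic model of Example
\ref{ex:fail} with $k=3$, $\LL(3)=\{2\}$, $x[0]=0$ and $v_3[0]=v_2[0]\ne0$. For
$\ell=3$, $j=2$ the right side vanishes, whereas
$\|x_3[2]-x_2[2]\|=h^2p\,\|v_2[0]\|>0$. By continuity the bound also fails for
nearby initial velocities. By Theorem \ref{thm}, the statement of
\cite[Theorem 1]{DM} is unaffected.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm}, $x[t]$ converges and so $R$ is finite, almost surely. Fix
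an integer $m\ge1$, and put $c=hp/m^\alpha\in(0,1]$ and $\theta=e^c(1-c)<1$. Let
$J_t$ be the indicator of the event that all distances between birds are at most
$m-1$ at the times $0,\dots,t$, and set
$f_\ell(t)=e^{ct}\,\E(J_t\|v_\ell[t]\|)$. Multiply \eqref{eq:step} by $J_t$ and
take expectations. Using \eqref{eq:key} and $J_{t+1}\le J_t$, we get, for
$\ell\ge2$,
\[
f_\ell(t+1)\le\theta f_\ell(t)+he^c\sum_{i<\ell}f_i(t).
\]
Summing over $t<T$ and then letting $T\to\infty$ gives
\[
(1-\theta)\sum_{t}f_\ell(t)\le f_\ell(0)+he^c\sum_{i<\ell}\sum_tf_i(t).
\]
As $f_1=0$, every $f_\ell$ is summable, by induction. Hence
$e^{ct}J_t\|v[t]\|_\infty\to0$ almost surely. On $\{R=m\}$ we have $J_t=1$ for
all $t$, and the union of these events over $m$ has probability one.
\end{proof}

\section{Conclusions}

For HL-flocks satisfying \eqref{eq:conditions} and \eqref{eq:key} with
$\alpha\le1$, the property that passes most easily from leaders to followers is
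having, almost surely, a path of finite length relative to the first bird. With
this induction hypothesis, the product estimates, the decay rates and the
separation of cases in \cite{DM} are no longer needed. The condition on the
initial velocities at $\alpha=1$ disappears with them. Example \ref{ex:mean}
shows that it could not have been dropped by summing mean speeds, and Example
\ref{ex:sharp} that the theorem fails for $\alpha>1$.

Flocking from every initial state at the critical exponent was known for
deterministic models in continuous time, both symmetric \cite{HL} and
hierarchical \cite{PR}. We do not know of an earlier proof under the random
hypothesis \eqref{eq:key}. Among related random models, independent link
failures in a hierarchy are treated in \cite{DM2} through the law of the
iterated logarithm. For the symmetric model they are treated in \cite{CDMS}, for
$\alpha<1$, and for $\alpha=1$ with small initial relative velocities. Random
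failures are also the subject of \cite{RLX,MH,HM}, whose texts we have not been
able to compare with the present argument. Our induction uses the ordering of
the birds, and makes no claim about interaction graphs with directed cycles.

\end{document}
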